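# A Short Convergence Proof for Semi-Linearized Proximal Alternating Minimization under the Kurdyka–Łojasiewicz Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foare, Pustelnik and Condat introduced the Semi-Linearized Proximal Alternating Minimization (SL-PAM) algorithm for a discrete Mumford–Shah model. They proved that its bounded sequences have finite length and converge to a critical point, when the objective is a Kurdyka–Łojasiewicz function and the usual Lipschitz and stepsize conditions hold. We give a short, self-contained proof of this theorem. The sufficient decrease, subgradient and continuity conditions of the standard analysis are replaced by a single inequality between function values. It shows that each step is at most a constant times the distance to the next sublevel set, so the step lengths are bounded by a telescoping series. The proof uses no subgradient estimate at the iterates, no subdifferential calculus, no uniformization over the set of cluster points, and no concavity of the desingularizing function.

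**Keywords** – Nonconvex optimization, proximal algorithms, SL-PAM, PALM, Kurdyka–Łojasiewicz inequality, finite length, Mumford–Shah.

## 1 Introduction

The Mumford–Shah model [2] restores an image and locates its contours by minimizing one energy. Its discrete versions couple an image variable $u$ with an edge variable $e$, and are nonconvex and often nonsmooth. To minimize them, Foare, Pustelnik and Condat [1] proposed SL-PAM, which updates $u$ by a linearized step, as in PALM [4], and $e$ by an exact proximal step, as in PAM [3]. Their main theorem [1, Proposition 2] concerns objectives $\Psi$ with the Kurdyka–Łojasiewicz (KL) property. Under Lipschitz and stepsize conditions, every bounded sequence of iterates $x^{[k]}=(u^{[k]},e^{[k]})$ has finite length and converges to a critical point of $\Psi$. Our purpose is to simplify the proof.

**Related works.** The proof in [1] follows Bolte, Sabach and Teboulle [4]; see also Attouch, Bolte and Svaiter [5, Theorem 2.9]. This approach requires three properties of the algorithm: sufficient decrease, a bound on a subgradient at each iterate, and convergence of the values to the value at a cluster point. The KL inequality and the concavity of the desingularizing function then yield a recursion between two consecutive step lengths. The most concise version we know is that of Lewis and Tian [6, Theorems 5.4 and 6.5], which uses slopes in place of subgradients and keeps this structure.

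For the *exact* proximal point method there is a more direct argument, due to Bolte, Daniilidis, Ley and Mazet [7, Section 3.4]; see also [8, Section 4]. A proximal step is a projection onto a sublevel set, and the KL inequality bounds the distances between sublevel sets. This is the closest earlier work, and we borrow its geometric idea. It does not apply directly to SL-PAM, whose steps are not such projections.

Our other tools also have precedents. Lemma 2 is a version of the classical decrease principle [9, Chapter 3], closely related to the error bound in [10, Theorem 2.1]; we include an elementary proof. Comparing an iterate with an arbitrary test point is standard for proximal gradient methods [11] and Taylor-like models [12], and is done block by block in [3] to obtain continuity. Trapping the iterates near one cluster point is Łojasiewicz's argument, as used in [5, 13].

**Contributions and outline.** We show that 1) under the assumptions of [1], a bounded SL-PAM sequence satisfies

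$$\Psi(x^{[k+1]})+a\|x^{[k+1]}-x^{[k]}\|^2\le \Psi(y)+b\|y-x^{[k]}\|^2$$

for all $y$ in a bounded neighborhood of the sequence, with constants $a,b>0$, and that 2) this is the only property of the algorithm needed to prove the theorem. When $a=b$, the inequality describes an exact proximal step. Our observation is that the argument of [7] survives when $a<b$, and then covers alternating and linearized steps.

Section 2 recalls the model. Section 3 states and proves the theorem, using two lemmas whose proofs are in the Appendix. One factor $\beta$, omitted in the printed algorithm of [1], is restored throughout (see Section 3.3).

## 2 Discrete Mumford–Shah model

The Discrete Mumford–Shah (D-MS) objective of [1] is $\mathcal L(Au,z)+\beta\mathcal S(e,u)+\lambda\mathcal R(e)$, with $\beta,\lambda>0$. We abbreviate the data term by $f=\mathcal L(A\cdot,z)$, the coupling term by $H(u,e)=\beta\mathcal S(e,u)$, and the edge penalty by $g=\lambda\mathcal R$.

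**Problem 1.** *Let $f\colon\mathbb R^{NM}\to(-\infty,+\infty]$ and $g\colon\mathbb R^{|\mathbb E|}\to(-\infty,+\infty]$ be proper and lower semicontinuous (l.s.c.). Let $H\colon\mathbb R^{NM}\times\mathbb R^{|\mathbb E|}\to\mathbb R$ be $C^1$, with $\nabla H$ Lipschitz continuous on bounded sets. The problem is to minimize*

$$\Psi(u,e)=f(u)+H(u,e)+g(e).\tag{1}$$

The function $\Psi$ is proper and l.s.c. We write $\partial\Psi$ for its limiting subdifferential, and call $x$ *critical* if $0\in\partial\Psi(x)$. We use only one fact about $\partial\Psi$. For a real-valued function $h$ differentiable at $y$,

$$h\le\Psi\text{ near }y\ \text{ and }\ h(y)=\Psi(y)\quad\Longrightarrow\quad\nabla h(y)\in\partial\Psi(y).\tag{2}$$

Indeed, $\nabla h(y)$ is then a Fréchet subgradient by definition.

**Definition 1.** *$\Psi$ has the KL property at $x^*\in\operatorname{dom}\Psi$ if there are a neighborhood $U$ of $x^*$, a number $\eta>0$, and a continuous function $\varphi\colon[0,\eta]\to[0,+\infty)$, with $\varphi(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that*

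$$\varphi'\big(\Psi(y)-\Psi(x^*)\big)\,\|w\|\ge1\tag{3}$$

*whenever $y\in U$, $0<\Psi(y)-\Psi(x^*)<\eta$ and $w\in\partial\Psi(y)$. It is a KL function if this holds at every point where $\partial\Psi$ is nonempty.*

The definition used in [1, 4] also requires $\varphi$ to be concave, so every KL function in that sense is covered. We extend $\varphi$ to $[\eta,+\infty]$ by the constant value $\varphi(\eta)$.

## 3 Algorithm and convergence

### 3.1 SL-PAM for D-MS

With its proximity operators written as minimizations, SL-PAM takes the following form. Here $\gamma>1$, and $\nu$ and $d_k$ are specified in Assumption 1.

---

**Algorithm 1** (SL-PAM)

Choose $x^{[0]}=(u^{[0]},e^{[0]})$. For $k\in\mathbb N$, set $c_k=\gamma\,\nu(e^{[k]})$ and choose

$$u^{[k+1]}\in\operatorname*{argmin}_u\ f(u)+\langle\nabla_uH(x^{[k]}),u\rangle+\frac{c_k}2\|u-u^{[k]}\|^2,$$

$$e^{[k+1]}\in\operatorname*{argmin}_e\ g(e)+H(u^{[k+1]},e)+\frac{d_k}2\|e-e^{[k]}\|^2.$$

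---

Since $f$ and $g$ are proper, $\Psi(x^{[k]})$ is finite for $k\ge1$.

**Assumption 1.**

*i) $\Psi$ is a KL function;*

*ii) for every $k$, $\nabla_uH(\cdot,e^{[k]})$ is Lipschitz continuous with modulus $\nu(e^{[k]})\in[\nu^-,\nu^+]$, where $0<\nu^-\le\nu^+<\infty$;*

*iii) for every $k$, $d_k\in[d^-,d^+]$, where $0<d^-\le d^+<\infty$.*

In [1] it is further assumed that the updates have closed forms and that $f$, $g$ and $\Psi$ are bounded below. Once the sequence is given, we need neither condition. The following statement therefore contains [1, Proposition 2].

**Proposition 1.** *In the setting of Problem 1 and under Assumption 1, let $(x^{[k]})_{k\in\mathbb N}$ be a bounded sequence generated by Algorithm 1. Then*

*i) $\sum_k\|x^{[k+1]}-x^{[k]}\|<\infty$;*

*ii) $(x^{[k]})_{k\in\mathbb N}$ converges to a critical point of $\Psi$.*

### 3.2 Proposed proof

Lemma 1 provides a ball around $x^{[k]}$, of radius proportional to the step length, on which $\Psi$ stays above $\Psi(x^{[k+1]})$. Lemma 2 bounds the radius of such a ball. The resulting bounds telescope.

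#### 3.2.1 A comparison inequality

**Lemma 1.** *Suppose that Assumption 1-ii), iii) holds. Let $B=B_1\times B_2$ be a product of closed balls containing all the iterates of Algorithm 1. There exist $a,b>0$ such that*

$$(\forall k\in\mathbb N)(\forall y\in B)\qquad\Psi(x^{[k+1]})+a\|x^{[k+1]}-x^{[k]}\|^2\le\Psi(y)+b\|y-x^{[k]}\|^2.\tag{4}$$

See Appendix 5.1. The proof is the usual sufficient decrease computation, with $y$ as the competitor in place of $x^{[k]}$.

#### 3.2.2 Decrease on a ball

**Lemma 2.** *Let $\Psi$ have the KL property at $x^*$, with data $U,\eta,\varphi$, and let $\Psi(x^*)=0$. Let $Q\subset U$ be a closed ball of center $x$ and radius $\rho>0$, with $\Psi(x)<\eta$. Suppose that, for some $r\ge0$, we have $\Psi\ge r$ on $Q$ and $\Psi>r$ in its interior. Then*

$$\rho\le2\big(\varphi(\Psi(x))-\varphi(r)\big).\tag{5}$$

See Appendix 5.2. The proof consists of one minimization over $Q$.

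#### 3.2.3 Proof of Proposition 1

Let $x^*$ be the limit of a subsequence $(x^{[k_j]})_j$. Apply Lemma 1 with $B$ large enough to have $x^*$ in its interior.

*The cluster point is critical.* Taking $y=x^{[k]}$ in (4) shows that $\Psi(x^{[k]})$ is nonincreasing. By lower semicontinuity, $\Psi(x^*)\le\Psi(x^{[k]})$ for all $k$. Thus $\Psi(x^*)$ is finite, and after subtracting a constant we may assume that $\Psi(x^*)=0$. The left-hand side of (4) is now nonnegative, so passing to the limit along $(k_j)$ gives

$$(\forall y\in B)\qquad\Psi(y)\ge-b\|y-x^*\|^2.$$

By (2), $0\in\partial\Psi(x^*)$. In particular, $\Psi$ has the KL property at $x^*$, with some data $U,\eta,\varphi$.

*The length is finite.* Taking $y=x^*$ in (4) gives

$$0\le\Psi(x^{[k+1]})\le b\|x^{[k]}-x^*\|^2,\qquad\rho_k:=\sqrt{a/b}\;\|x^{[k+1]}-x^{[k]}\|\le\|x^{[k]}-x^*\|.\tag{6}$$

Hence the monotone sequence $\Psi(x^{[k]})$ tends to $0$. Set

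$$\kappa=2\sqrt{b/a},\qquad\varphi_k=\varphi(\Psi(x^{[k]})),\qquad V_k=\|x^{[k]}-x^*\|+\kappa\varphi_k.$$

Choose $\varepsilon>0$ such that the ball of center $x^*$ and radius $2\varepsilon$ lies in $U\cap B$. Since $V_{k_j}\to0$, there is an index $K$ with $V_K<\varepsilon$ and $\Psi(x^{[K]})<\eta$.

Suppose that $k\ge K$ and $V_k<\varepsilon$. By (6), the closed ball $Q$ of center $x^{[k]}$ and radius $\rho_k$ lies in $U\cap B$. On $Q$, inequality (4) reads

$$\Psi(y)\ge\Psi(x^{[k+1]})+b\big(\rho_k^2-\|y-x^{[k]}\|^2\big).$$

If $\rho_k>0$, Lemma 2 therefore applies with $r=\Psi(x^{[k+1]})$ and yields

$$\|x^{[k+1]}-x^{[k]}\|\le\kappa(\varphi_k-\varphi_{k+1}).\tag{7}$$

If $\rho_k=0$, both sides of (7) vanish. In either case, the triangle inequality gives $V_{k+1}\le V_k<\varepsilon$.

By induction, (7) holds for all $k\ge K$, so

$$\sum_{k\ge K}\|x^{[k+1]}-x^{[k]}\|\le\kappa\varphi_K<\infty.$$

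The sequence is thus Cauchy, and its limit is the critical point $x^*$. ∎

### 3.3 Additional comments

**Comparison with the standard proof.** Inequality (4) gives decrease at $y=x^{[k]}$, convergence of the values at $y=x^*$, criticality in the limit, and the length estimate for $y$ near $x^{[k]}$. The following parts of the proof in [1, 4] are no longer needed:

- the subgradient bound [1, Lemma 2], with the sum and partial subdifferential rules behind it;
- the separate blockwise continuity argument, and the closedness of $\partial\Psi$;
- the study of the set of cluster points, and the uniformized KL inequality;
- the concavity of $\varphi$, and the recursion between consecutive step lengths.

The versions in [5, 6] still require a subgradient or slope bound, a continuity condition, concavity and the recursion. In exchange for these, we use the mean value estimate (11) and Lemma 2.

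The subgradient bound is not implicit in (4). For $\Psi=|\cdot|$ on $\mathbb R$, the sequence $x^{[0]}=1/2$, $x^{[k+1]}=(x^{[k]})^2/2$ satisfies (4) with $a=1/2$ and $b=1$. Its steps tend to $0$, although $\partial\Psi(x^{[k]})=\{1\}$ for all $k$.

**The parameters $\beta$ and $\gamma$.** The image update printed in [1, Algorithm 2] contains $\nabla_u\mathcal S$. We use $\nabla_uH=\beta\nabla_u\mathcal S$, in agreement with the optimality condition [1, Eq. (29)] and the moduli in [1, Section 4.2]. This reading is necessary. Take scalar variables, $f(u)=(u-1)^2/2$, $\mathcal S=u^2/2$, $\mathcal R=0$ and $\nu=1$. The update without $\beta$ converges to $u=1/2$, whereas critical points have $u=1/(1+\beta)$.

The appendix of [1] also writes $\gamma_k$ for $\gamma$. Our proof covers any sequence $(\gamma_k)$ in a compact subset of $(1,\infty)$: in Appendix 5.1, use $\inf_k\gamma_k$ in $a$ and $\sup_k\gamma_k$ in $b_0$.

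**PALM.** Suppose that the edge update is linearized too, with $d_k=\delta\mu_k$. Here $\delta>1$, and $\mu_k$ is a Lipschitz modulus of $\nabla_eH(u^{[k+1]},\cdot)$ lying between two positive constants. Adding the analogues of (8) and (10) for the variable $e$ gives (9), with $d_k-\mu_k$ in place of $d_k$ on the left and $d_k+\mu_k$ on the right. Lemma 1 follows with modified constants, so the same proof yields [1, Proposition 1].

## 4 Conclusion

Under Assumption 1, a bounded SL-PAM sequence satisfies the defining inequality of the proximal point method on bounded sets, with two different constants. This inequality and the KL property at one cluster point suffice for finite length and convergence to a critical point.

## 5 Appendix

### 5.1 Proof of Lemma 1

Write $x^{[k]}=(u,e)$, $x^{[k+1]}=(u^+,e^+)$ and $y=(u',e')\in B$. We may assume that $\Psi(y)<\infty$. Let $p=\nabla_uH(u,e)$ and $\nu=\nu(e)$, and let $\ell$ be a Lipschitz constant of $\nabla H$ on $B$. Then

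$$f(u^+)+\langle p,u^+-u'\rangle+\tfrac{c_k}2\|u^+-u\|^2\le f(u')+\tfrac{c_k}2\|u'-u\|^2,\tag{8}$$

$$g(e^+)+H(u^+,e^+)+\tfrac{d_k}2\|e^+-e\|^2\le g(e')+H(u^+,e')+\tfrac{d_k}2\|e'-e\|^2,\tag{9}$$

$$H(u^+,e)-H(u',e)\le\langle p,u^+-u'\rangle+\tfrac\nu2\|u^+-u\|^2+\tfrac\nu2\|u'-u\|^2,\tag{10}$$

$$H(u^+,e')-H(u',e')\le H(u^+,e)-H(u',e)+\ell\,\|e'-e\|\,\|u^+-u'\|.\tag{11}$$

Inequalities (8) and (9) express the minimality of the two updates. Inequality (10) follows from Taylor's bound $|H(v,e)-H(u,e)-\langle p,v-u\rangle|\le\frac\nu2\|v-u\|^2$ at $v=u^+$ and $v=u'$. Inequality (11) is the mean value inequality for $H(\cdot,e')-H(\cdot,e)$, whose gradient has norm at most $\ell\|e'-e\|$ on $B_1$.

Set $s=\|x^{[k+1]}-x^{[k]}\|$, $t=\|y-x^{[k]}\|$, and

$$a=\tfrac14\min\{(\gamma-1)\nu^-,\,d^-\},\qquad b_0=\tfrac12\max\{(\gamma+1)\nu^+,\,d^+\}.$$

Adding (8)–(11), and using $c_k=\gamma\nu$ and $\|u^+-u'\|\le s+t$, we obtain

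$$\Psi(x^{[k+1]})+2as^2\le\Psi(y)+b_0t^2+\ell\,t(s+t).$$

Since $\ell ts\le as^2+\ell^2t^2/(4a)$, inequality (4) holds with $b=b_0+\ell+\ell^2/(4a)$. ∎

### 5.2 Proof of Lemma 2

Let $q=\|\cdot-x\|^2/(2\rho)$. Since $\varphi$ is continuous and nondecreasing on $[0,+\infty]$, the function $\varphi\circ\Psi+q$ is l.s.c. on $Q$. It attains its minimum $m$ at some $y\in Q$, and $m\le\varphi(\Psi(x))<\varphi(\eta)$.

Suppose that $y$ is interior to $Q$. Then $0<\Psi(y)<\eta$. The inverse $\varphi^{-1}\colon(0,\varphi(\eta))\to(0,\eta)$ is increasing and $C^1$, so $h=\varphi^{-1}\circ(m-q)$ is defined and $C^1$ near $y$. By minimality, $h\le\Psi$ near $y$, with equality at $y$. Hence $\nabla h(y)\in\partial\Psi(y)$ by (2). But

$$\varphi'(\Psi(y))\,\|\nabla h(y)\|=\|\nabla q(y)\|=\|y-x\|/\rho<1,$$

which contradicts (3).

Therefore $\|y-x\|=\rho$, and $\varphi(r)+\rho/2\le m\le\varphi(\Psi(x))$. This is (5). ∎
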